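# 1 The Complexity of Training SVM Parsers with the Subtree Kernel

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

Structured output learning scores pairs of inputs and outputs with a linear function of a joint feature map. Much of its appeal is that the map can be chosen freely and can be given by a kernel. Altun, Hofmann and Tsochantaridis (2007), following Tsochantaridis et al. (2005), train such models with a cutting plane algorithm whose number of iterations does not depend on the number of outputs. For parsing they use counts of grammar rules, and they propose the subtree kernel of Collins and Duffy (2002) as an extension. This kernel counts all tree fragments and discounts a fragment of size $j$ by $\lambda^j$. It can be evaluated in quadratic time, and for $\lambda\le 1/4$ the bound on the number of iterations remains polynomial.

In this paper, we determine what this extension costs. We consider the unnormalized kernel with a rational $\lambda\in(0,1]$, a fixed grammar, and the SVM with linear slacks and 0-1 cost. The regularization constant and the precision are fixed. We show that training on $n$ sentences of length $l$ takes time $n^{O(1)}\exp(l^{\alpha(\lambda)+o(1)})$, where

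$$
\alpha(\lambda)=\begin{cases}
\dfrac{2}{3-2\log_2\left(1-\sqrt{1-4\lambda}\right)} & \text{if } 0<\lambda\le 1/4,\\[2ex]
1 & \text{if } 1/4<\lambda<\lambda^*,\\[.5ex]
0 & \text{if } \lambda^*<\lambda\le 1,
\end{cases}
\qquad \lambda^*=\frac{\sqrt5-1}{2}. \tag{1.1}
$$

Under the randomized exponential time hypothesis, this exponent is optimal for every $\lambda<\lambda^*$, already for one grammar and a sufficiently small constant precision. The lower bound holds for every training algorithm, whether or not it searches for violated constraints.

Thus the exponent rises continuously to $2/3$, jumps to the exponent of exhaustive search once $\lambda$ exceeds $1/4$, and drops to zero at $\lambda^*$. The last range is easy because memorizing the training trees becomes almost free.

Collins and Duffy (2002) avoided the search over all parses by reranking a list of candidates. The closest hardness result for fragment models is that of Sima'an (1996). It concerns the exact most probable parse of a stochastic tree substitution grammar, where the score is different and the weights are part of the input. Hardness results for structured training are known for fully connected graphical models (Sontag et al., 2010) and for some combinatorial output classes (Gärtner and Vembu, 2009). On the other hand, sparse sets of long label patterns on sequences admit polynomial time inference (Ye et al., 2009). For training with the subtree kernel over all parses, we know of no earlier lower bound and no earlier subexponential algorithm with a guarantee.

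## 1.2 A Framework for Parsing with the Subtree Kernel

We fix a grammar in Chomsky Normal Form whose start symbol occurs on no right-hand side. The nodes of a parse tree are its rule applications. A tree with $l$ words therefore has $l-1$ binary nodes and $l$ leaves, and the leaves carry the lexical rules. Constants may depend on the grammar and on $\lambda$.

### 1.2.1 Fragments and Their Weights

A *fragment* $f$ is a nonempty connected set of nodes, recorded with its shape and its rules. Its *weight* is $\lambda^{|f|}$. For a tree $t$, let $\psi(t)$ have the coordinate $\lambda^{|f|/2}$ for each fragment containing the root of $t$, and zero elsewhere. The feature map and the discriminant are

$$
\Psi(\mathbf y)=\sum_{v\in \mathbf y}\psi(\mathbf y_v),\qquad F(\mathbf y)=\langle \mathbf w,\Psi(\mathbf y)\rangle ,
$$

where $\mathbf y_v$ is the subtree at $v$. We omit the sentence from the notation because the tree determines it. The inner product of $\Psi$ is the subtree kernel.

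Let $c(t)=\|\psi(t)\|^2$. A leaf has $c(t)=\lambda$, and a tree with children $t_1,t_2$ has

$$
c(t)=\lambda\,(1+c(t_1))(1+c(t_2)). \tag{1.2}
$$

Both thresholds in (1.1) come from this recursion. On perfect binary trees it stays bounded exactly when $\lambda\le1/4$. A *padding step*, which joins a tree with a single leaf under a new root, maps $c$ to $\zeta(1+c)$, where

$$
\zeta=\lambda(1+\lambda).
$$

This map is a contraction exactly when $\lambda<\lambda^*$.

For $\lambda\le1/4$, let $\rho\le1/2$ solve $\rho(1-\rho)=\lambda$. Then $1/\alpha=\frac12+\log_2(1/\rho)$.

**Proposition 1** *Let $\lambda\le1/4$. Every tree has $c(t)\le\rho/(1-\rho)\le1$. The fragments of a tree that contain a given connected set of $j$ nodes have total weight at most $4\rho^j$.*

**Proof** The first claim follows from (1.2) by induction, and gives $1+c(t)\le1/(1-\rho)$. A connected set of $j$ nodes has at most $j+1$ children outside it. The fragments that contain it and have the same top node thus weigh at most $\lambda^j(1-\rho)^{-j-1}\le2\rho^j$. Those whose top node lies $i$ levels higher weigh at most $2\rho^{j+i}$. Sum over $i\ge0$. ∎

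### 1.2.2 The Training Problem

Let $\mathcal Y(\mathbf x)$ be the set of parses of $\mathbf x$. Given examples $(\mathbf x_i,\mathbf y_i)$ with at most $l$ words each and a constant $C\ge1$, the objective is

$$
J(\mathbf w)=\frac12\|\mathbf w\|^2+\frac Cn\sum_{i=1}^n\xi_i,\qquad
\xi_i=\max_{\mathbf y\in\mathcal Y(\mathbf x_i)}\big([\mathbf y\ne\mathbf y_i]+F(\mathbf y)-F(\mathbf y_i)\big). \tag{1.3}
$$

Here $[\cdot]$ is an indicator. Slack and margin rescaling coincide for this cost.

*Training to precision* $\epsilon\in(0,1)$ means producing any description of a vector $\mathbf w$ with $J(\mathbf w)\le\min J+\epsilon$. The running time includes the time needed to evaluate $F$ on one tree with at most $l$ words. Real numbers are computed to polynomially many bits, and we suppress this rounding.

A sentence has $2^{O(l)}$ parses. Listing them turns (1.3) into an explicit convex quadratic program, which can be solved in time polynomial in $n$, $2^l$ and $\log(C/\epsilon)$. This gives the upper bound in the middle range of (1.1).

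## 1.3 Cutting Plane Algorithm for Strong Decay

Throughout this section $\lambda\le1/4$. We first show that large fragments can be dropped, even at $\lambda=1/4$.

**Proposition 2** *Let $D\ge1$ be an integer, let $s=9D^3$, and let $\Psi_s$ be the restriction of $\Psi$ to fragments with at most $s$ nodes. Every tree with at most $l$ words satisfies $\|\Psi(\mathbf y)-\Psi_s(\mathbf y)\|\le5l^{3/2}2^{-D/2}$.*

**Proof** Consider the fragments with a given top node. Those with more than $D$ levels contain one of fewer than $2l$ downward paths of $D+1$ nodes. By Proposition 1 they weigh at most $4l2^{-D}$.

For the others, put $\eta=1/(9D^2)$ and replace $\lambda$ by $(1+\eta)/4$. Their total weight is then at most $c_D$, where $c_0=0$ and $c_{j+1}=(1+\eta)(1+c_j)^2/4$. For $0\le x\le1/(3D)$ we have $(1+\eta)(1+x/2)^2\le1+x+3\eta$. Induction gives $c_j\le1+3j\eta\le2$ for $j\le D$. At the original $\lambda$, those with more than $s$ nodes therefore weigh at most $2(1+\eta)^{-s}\le2\cdot2^{-D}$.

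Each of the fewer than $2l$ top nodes thus contributes an error of norm at most $\sqrt{6l2^{-D}}$. ∎

### 1.3.1 Finding an Almost Most Violated Constraint

Fix an example $(\mathbf x_i,\mathbf y_i)$ and a vector $\mathbf w$ of norm at most $B$, supported on fragments with at most $s$ nodes. A *cell* is a span of $\mathbf x_i$ together with a nonterminal. The *agreement* of a tree for a cell is the number of labeled spans that it shares with $\mathbf y_i$. A *context* $\Gamma$ is a parse with one subtree removed, and $\Gamma[t]$ is the result of filling its hole with $t$.

For $m=2^k$ with $k\ge1$, put

$$
\epsilon_0=B\sqrt{sm}\,\rho^k .
$$

We shall keep only a few trees in each cell. Enumerating a low rank part of the objective is an idea of Frieze and Kannan (1999), and dynamic programming over a net of boundary vectors appears in Aharonov et al. (2010). To reach the exponent $\alpha$, we combine these ideas with the decay of weights on both sides of the hole.

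**Proposition 3** *Every set $\mathcal S$ of trees for a cell has a subset $\mathcal S'$ of size $2^{O(mk)}$ with the following property. For every $t\in\mathcal S$ and every context $\Gamma$ for the cell, some $t'\in\mathcal S'$ with the same agreement satisfies*

$$
F(\Gamma[t'])\ge F(\Gamma[t])-6\epsilon_0 .
$$

*The subset can be found in time polynomial in $|\mathcal S|$, $l$ and $2^{mk+s}$.*

**Proof** Let $\phi(\Gamma)$ have the coordinate $\lambda^{|f|/2}$ for each fragment $f$ of $\Gamma$ that contains the parent of the hole, with the position of the hole marked. For the empty context $\phi=0$. Let $W_{f,f'}$ be the coordinate of $\mathbf w$ for the fragment obtained by attaching $f'$ at the mark of $f$. Then

$$
F(\Gamma[t])=F(\Gamma)+F(t)+\langle\phi(\Gamma),W\psi(t)\rangle, \tag{1.4}
$$

where $F(\Gamma)$ scores the fragments inside $\Gamma$. A coordinate of $\mathbf w$ appears in $W$ once for each edge of its fragment, so the Frobenius norm of $W$ is at most $B\sqrt s$. The singular value decomposition gives $W=W_1+W_2$, where $W_1$ has rank at most $m$ and $W_2$ has operator norm at most $B\sqrt{s/m}$.

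Let $\psi_0(t)$ retain the fragments whose nodes are all at distance less than $k$ from the root. Define $\phi_0(\Gamma)$ in the same way, measuring distance from the parent of the hole. Each vector is determined by fewer than $m$ nodes, so it takes $2^{O(m)}$ values, which can be listed. In both cases at most $m$ nodes lie at distance exactly $k$. Proposition 1 gives

$$
\|\psi(t)-\psi_0(t)\|^2\le2m\rho^k,\qquad \|\phi(\Gamma)-\phi_0(\Gamma)\|^2\le2m\rho^k\le2. \tag{1.5}
$$

Divide the range of $W_1$ into cubes of side $B\sqrt s\rho^k$. Their diameter is at most $\epsilon_0$. Since $\|W_1\psi(t)\|\le B\sqrt s$, only $2^{O(mk)}$ cubes are used. Group the trees by their agreement, by $\psi_0(t)$, and by the cube containing $W_1\psi(t)$. For each group and each possible value of $\phi_0$, keep a tree maximizing $F(t)+\langle\phi_0,W\psi(t)\rangle$.

Given $t$ and $\Gamma$, let $t'$ be the tree kept for the group of $t$ and for $\phi_0(\Gamma)$. By (1.4) and (1.5), the loss in score is at most

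$$
\|\phi(\Gamma)-\phi_0(\Gamma)\|\,\|W(\psi(t)-\psi(t'))\|
\le\sqrt{2m\rho^k}\left(\epsilon_0+2B\sqrt{s/m}\sqrt{2m\rho^k}\right)\le6\epsilon_0 .
$$

∎

Pruning at every node would accumulate too much error. Algorithm 1.1 builds trees from large pieces, so that any given parse can be traced through only $O(l/m)$ pruning steps.

---

**Algorithm 1.1** Approximate chart parsing with the subtree kernel.

1. Process the cells in order of increasing span length.
2. For the current cell, list all nonempty top pieces with at most $3m$ words and at most two holes.
3. Fill the holes in all possible ways with trees kept in the corresponding cells.
4. Prune the resulting set by Proposition 3.

---

### 1.3.2 Analysis

**Proposition 4** *Let $m\le l$. Algorithm 1.1 runs in time $l^{O(1)}2^{O(mk+s)}$. For every parse $\mathbf y$, its top cell contains a parse with the same agreement and with score at least $F(\mathbf y)-12B\sqrt s\,l\,m^{-1/\alpha}$.*

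**Proof** There are $l^4 2^{O(m)}$ top pieces per cell, including the choice of spans for their holes. This gives the running time.

We claim that a tree with $u$ words, in any context, can be replaced by a kept tree of the same agreement at a loss of at most $6\epsilon_0\max\{1,2u/m-1\}$. If $u\le3m$, the tree is itself a candidate and Proposition 3 applies.

Otherwise, walk down from the root, always entering a child with the larger number of words and collecting the words of its sibling. Stop as soon as one of the following holds.

- At least $m$ words have been collected. Then cut off the current subtree.
- Both children of the current node have more than $m$ words. Then cut off both.

The top piece has fewer than $2m$ words, and each subtree cut off has more than $m$. Replace these subtrees one after the other, applying the induction hypothesis in the current context. The result is a candidate, to which we apply Proposition 3. In units of $6\epsilon_0$, the loss is at most $1+2(u-m)/m-1$ in the first case and $1+2u/m-2$ in the second. This proves the claim.

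Finally, $12\epsilon_0l/m=12B\sqrt s\,l\,m^{-1/\alpha}$. ∎

**Theorem 5** *For a fixed grammar and $\lambda\le1/4$, training to precision $\epsilon$ takes time*

$$
n^{O(1)}\exp\Big(\tilde O\big((lC^{3/2}/\epsilon)^{\alpha(\lambda)}\big)\Big),
$$

*where $\tilde O$ hides powers of $\log(2lC/\epsilon)$.*

**Proof** Put $B=\sqrt{2C}$ and $\epsilon'=\epsilon/(4C)$. Since $J(0)\le C$, the minimizer of (1.3) and that of every working set relaxation have norm at most $B$. By Proposition 2, some $s=O(\log^3(2lC/\epsilon))$ gives $\|\Psi-\Psi_s\|\le\epsilon'/B$. Restricting $\mathbf w$ to fragments with at most $s$ nodes then raises the minimum by at most $2C\epsilon'$.

Choose the least $m=2^k$ for which the error in Proposition 4 is at most $\epsilon'$. If $m>l$, exhaustive search meets the time bound. Otherwise, run the cutting plane algorithm of Altun et al. (2007) on $\Psi_s$, with full optimization and tolerance $\epsilon'$. Use Algorithm 1.1 to find the best parse other than $\mathbf y_i$ up to error $\epsilon'$. This is possible because $\mathbf y_i$ is the only parse with full agreement.

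Their Theorem 6 bounds the number of added constraints by $\max\{2n/\epsilon',8CR^2/\epsilon'^2\}$, where $R=\max\|\Psi_s(\mathbf y_i)-\Psi_s(\mathbf y)\|\le4l$. Its proof uses only that each added constraint is violated by more than $\epsilon'$. At termination no constraint is violated by more than $2\epsilon'$, which adds at most $2C\epsilon'$ to the objective. ∎

## 1.4 A Matching Lower Bound

We now assume $\lambda<\lambda^*$. The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no bounded error algorithm decides 3SAT on $u$ variables in time $O(2^{cu})$.

We use the following form of the PCP theorem (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). There are constants $r,d,\delta_0>0$ and a polynomial time map from 3CNF formulas of size $u$ to systems of at most $u(\log u)^{O(1)}$ constraints. Each constraint involves two distinct variables over $\mathbb Z_r$, and each variable occurs in at most $d$ constraints. A satisfiable formula gives a satisfiable system. Otherwise every assignment violates at least a fraction $\delta_0$ of the constraints.

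We may assume that each constraint by itself has a solution. Let $m=2^k$ be the number of constraints, rounded up to a power of two. By the sparsification lemma (Impagliazzo et al., 2001), randomized ETH rules out distinguishing the two cases in time $\exp(m^{1-\Omega(1)})$. All asymptotic notation below refers to $m\to\infty$.

### 1.4.1 Hiding a Satisfying Assignment

It is not enough to write down weights for which parsing is hard, because the SVM chooses its own weights. If only a few competing parses score highly, it may suppress them at little cost in norm. We therefore spread each satisfying assignment over many parses. The tool is secret sharing, as in zero knowledge proofs (Dwork et al., 1992).

Put $A=\mathbb Z_r^2$ and $P=4d$. There are $P$ *parts* with $m$ *slots* each. An assignment $\sigma$ gives every slot a value in $A$. A *test* is a condition on two slots from different parts. It is *balanced* if, whichever value is given to either slot, the same positive number of values of the other slot pass.

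**Proposition 6** *From the constraint system one can construct in polynomial time $O(m)$ balanced tests, divided into $L=4d$ groups of pairwise disjoint tests, such that:*

*(a) If the system is satisfiable, there is a distribution $\mu$ on assignments passing all tests under which each part is uniform on $A^m$.*

*(b) Otherwise every assignment fails at least $\delta_0m/2$ tests.*

**Proof** Color the constraints with $2d$ colors so that constraints sharing a variable have different colors. Give each color two parts. A constraint on variables $u,v$ receives one slot in each of the two parts, intended to hold $(a_u,a_v)$ and $(b_u,b_v)$. Test that the sum of these two slots satisfies the constraint. Whenever two constraints share a variable $u$, test that their copies of $a_u$ agree, and test the same for $b_u$. These tests are balanced. Each slot is in fewer than $2d$ tests, so greedy coloring gives the groups.

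For (a), take a solution $x$, draw the $a_u$ independently and uniformly, and put $b_u=x_u-a_u$. Fill unused slots independently and uniformly. Constraints of one color share no variable, so each part is uniform.

For (b), define $x_u=a_u+b_u$ from the first constraint containing $u$. If $x$ violates a constraint, then either its sum test fails or a test comparing it with the first constraint of one of its variables fails. Distinct violated constraints give distinct failed tests. ∎

Let $\nu$ be the uniform distribution on assignments. Let $\pi_j$ be $\nu$ conditioned on passing the tests of group $j$, and let $\pi$ be the average of $\pi_1,\dots,\pi_L$. Both $\nu$ and $\pi$ are easy to sample.

### 1.4.2 The Grammar

The grammar depends only on $r$ and $d$. It has three kinds of rules, where $i,j\in\{0,1\}$, $a\in A$ and $1\le q<P$:

$$
\begin{aligned}
\text{inner:}\quad & Y_{ij}\to Y_{0j}Y_{1i}\mid \mathtt t_{ij}\mid V_aE_{ij},\qquad V_a\to a\mid *,\qquad E_{ij}\to\mathtt e_{ij},\qquad O\to\bullet,\\
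\text{head:}\quad & H\to OH\mid OX_1,\qquad X_q\to Y_{00}X_{q+1},\qquad X_P\to Y_{00}Y_{00},\\
\text{spine:}\quad & Z_0\to HZ,\qquad Z\to HZ\mid\ ?\ \mid\#.
\end{aligned}
$$

The start symbol is $Z_0$. We add a copy of the head and spine rules in which $H,X_q,Z$ are replaced by $H',X'_q,Z'$, except that we omit $Z'\to\#$. A node with the rule $Y_{ij}\to V_aE_{ij}$ is a *slot node* with value $a$.

The inner rules express the tree encoding of Kitaev and Klein (2020) as a grammar. Every binary tree shape can be labeled from the root $Y_{00}$ downward. Conversely, the words of a sequence of such trees determine their shapes. They first give the labels of the slot nodes and of the leaves $Y_{ij}\to\mathtt t_{ij}$. A node labeled $Y_{1i}$ is a right child, and its predecessor on a frontier is either its sibling or another right child. Hence adjacent labels $Y_{0j}Y_{1i}$ must be siblings with parent $Y_{ij}$. Repeated merging recovers the trees.

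A *block* is a chain of $m$ nodes labeled $H$, followed by $X_1,\dots,X_P$. The left child of $X_q$ is a tree of a fixed shape $T$ with $m$ slot nodes, which hold part $q$. The right child of $X_P$ is a fixed tree $U$ without slot nodes. A sentence consists of the words of $N$ blocks and one final word. We choose $T,U,N$ in the appendix.

We use three kinds of sentences, all of the same length $l$.

- A *spelled* sentence writes out the same assignment $\sigma$ in every block and ends in "?". It has exactly two parses, the unprimed $\mathbf y(\sigma)$ and the primed $\mathbf y'(\sigma)$.
- The *masked* sentence has $*$ in every slot and ends in "#". Its parses are unprimed and choose an arbitrary assignment in each block. We write $\mathbf y_*(\sigma)$ for the parse that chooses $\sigma$ in all blocks.
- The *dummy* sentence writes out a fixed assignment and ends in "#". It has one parse, so its slack is always zero.

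### 1.4.3 Analysis

A random *spelled example* is drawn as follows. With probability $1/2$, draw $\sigma\sim\pi$ and declare $\mathbf y(\sigma)$ correct. Otherwise, draw $\sigma\sim\nu$ and declare $\mathbf y'(\sigma)$ correct. Let $\delta\Psi$ be the feature vector of the correct parse minus that of the other parse. A random *masked example* has the correct parse $\mathbf y_*(\sigma)$ with $\sigma\sim\nu$.

The spelled examples pull $\mathbf w$ toward a vector $\mathbf g$ that rewards passed tests. The slack of the masked examples then measures how many tests can be passed at once. The following proposition is proved in the appendix.

**Proposition 7** *One can choose $T,U,N$ in polynomial time so that $l\le m^{1/\alpha+o(1)}$ and all parses above have $\|\Psi\|\le m^{O(1)}$. Moreover, there are rational constants $M\ge2$ and $\delta\in(0,1]$, depending only on $\lambda$, such that each system has a vector $\mathbf g$ and a number $G$ with these properties:*

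*(i) $\|\mathbb E\,\delta\Psi-\mathbf g\|=o(1)$, $\|\mathbf g\|^2\le M$, and $|\langle\mathbf g,\delta\Psi\rangle|\le M$ for every spelled example.*

*(ii) $\mathbb E_\nu\langle\mathbf g,\Psi(\mathbf y_*(\sigma))\rangle=0$.*

*(iii) If the system is satisfiable, then $\mathbf z=(\mathbb E_\mu-\mathbb E_\nu)\Psi(\mathbf y_*(\sigma))$ has $\langle\mathbf g,\mathbf z\rangle=G$ and $\|\mathbf z\|^2\le M$.*

*(iv) Otherwise $\langle\mathbf g,\Psi(\mathbf y)\rangle\le G-\delta$ for every parse of the masked sentence.*

*(v) $\|\mathbf g\|^2$ and $G$ can be estimated within $o(1)$ in randomized polynomial time.*

**Theorem 8** *Assume randomized ETH. There is one grammar such that, for every rational $\lambda\in(0,\lambda^*)$, there is an $\epsilon>0$ with the following property. For no $\gamma>0$ can a bounded error algorithm train to precision $\epsilon$, with $C=1$ and $n$ sentences of length $l$, in time $n^{O(1)}\exp(l^{\alpha(\lambda)-\gamma})$. The same holds for estimating $\min J$ within $\epsilon$.*

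**Proof** Draw $m^{O(1)}$ spelled examples and as many masked examples. By Chebyshev's inequality, with high probability the empirical means of $\delta\Psi$ and of $\Psi(\mathbf y_*(\sigma))$ are within $o(1)$ of their expectations in norm. With high probability the masked examples also have distinct correct parses.

Put $\tau=1/M$ and $\eta=\tau\delta/M$. Repeat the two lists and add dummy examples so that spelled examples form a fraction $\tau$ of the sample and masked examples a fraction $\eta$. Define

$$
J_0=\tau+\eta-\tfrac12\tau^2\|\mathbf g\|^2+\tau\eta G .
$$

Suppose the system is satisfiable. Bound the maximum in each masked slack from below by its average over $\mathbf y_*(\sigma)$ with $\sigma\sim\mu$. No assignment has $\mu$-probability above $|A|^{-m}$, so the average cost is $1-o(1)$. Hence there are vectors $\tilde{\mathbf g},\tilde{\mathbf z}$ within $o(1)$ of $\mathbf g,\mathbf z$ such that, for all $\mathbf w$,

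$$
\begin{aligned}
J(\mathbf w)&\ge\tfrac12\|\mathbf w\|^2+\tau(1-\langle\mathbf w,\tilde{\mathbf g}\rangle)+\eta(1+\langle\mathbf w,\tilde{\mathbf z}\rangle)-o(1)\\
&\ge\tau+\eta-\tfrac12\|\tau\tilde{\mathbf g}-\eta\tilde{\mathbf z}\|^2-o(1)\\
&\ge J_0-\tfrac12\tau\eta\delta-o(1).
\end{aligned}
$$

Suppose the system is unsatisfiable, and take $\mathbf w=\tau\mathbf g$. By (i), every spelled slack equals $1-\tau\langle\mathbf g,\delta\Psi\rangle$. By (ii) and (iv), the masked slacks average at most $1+\tau(G-\delta)+o(1)$. Therefore

$$
J(\tau\mathbf g)\le J_0-\tau\eta\delta+o(1).
$$

By (v) we can estimate $J_0$, so an estimate of $\min J$ within $\tau\eta\delta/8$ distinguishes the two cases.

A training algorithm does not directly provide such an estimate, since $J$ is hard to evaluate. We recover the value by integrating along a path of problems, a device also used by Montanari (2015). Fix an integer $K$. For $0\le j\le K$, let $v_j$ be the minimum of $J$ when the fraction of spelled examples is $j\tau/K$ and that of masked examples is still $\eta$.

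We have $v_0=\eta$, attained at $\mathbf w_0=0$. Indeed, comparing each masked example with the correct parse of the next one, cyclically, shows that their average slack is always at least one.

For $j\ge1$, let $\mathbf w_j$ be the result of training to precision $\epsilon$. Let $b_j$ be the average slack of $\mathbf w_j$ on the spelled examples. We can compute it because each of these has only two parses. Using $\mathbf w_j$ and $\mathbf w_{j-1}$ in each other's problems gives

$$
\frac\tau Kb_j-\epsilon\le v_j-v_{j-1}\le\frac\tau Kb_{j-1}+\epsilon .
$$

For a randomized algorithm, take $b_j$ to be a median over repeated runs. Since $b_0=1$ and $b_K\ge0$, the number $\eta+\frac\tau K\sum_{j=1}^Kb_j$ is within $\tau/K+K\epsilon$ of $v_K$. A large constant $K$ and a small constant $\epsilon$ make this less than $\tau\eta\delta/8$.

Finally, $n=m^{O(1)}$ and $l\le m^{1/\alpha+o(1)}$. Either algorithm in the statement would therefore distinguish the two cases in time $\exp(m^{1-\Omega(1)})$. ∎

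## 1.5 Weak Decay

For $\lambda>\lambda^*$ we have $\zeta>1$, and a long tree can be singled out by a very short weight vector. The proof uses the standard small error polynomial approximation of AND (Buhrman et al., 1999).

**Proposition 9** *Let $\lambda^*<\lambda\le1$. There is a $\gamma_0>0$ such that every parse $t$ with a sufficiently large number $u$ of words has a vector $\mathbf v_t$ satisfying*

$$
\|\mathbf v_t\|\le e^{-\gamma_0u},\qquad \big|\langle\mathbf v_t,\Psi(\mathbf y)\rangle-[\mathbf y=t]\big|\le e^{-\gamma_0u}
$$

*for all parses $\mathbf y$ of all sentences. The inner product can be computed in polynomial time.*

**Proof** For a small constant $\gamma>0$, put $b=\lceil\gamma^3u\rceil$ and $D=\lceil\gamma u\rceil$. With $\mathcal T_D$ the Chebyshev polynomial, let

$$
Q(x)=\frac{\mathcal T_D(1+(b-x)/u)}{\mathcal T_D(1+b/u)}\prod_{j=1}^b\Big(1-\frac xj\Big).
$$

Then $Q(0)=1$, and $Q$ has degree at most $2\gamma u$. We have $|\mathcal T_D(x)|\le1$ and $\mathcal T_D(1+x)\ge\frac12e^{D\sqrt x}$ for $x\in[0,1]$. So for $x=1,\dots,u$ and small $\gamma$,

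$$
|Q(x)|\le2\binom ub e^{-\gamma^{5/2}u}=e^{-\Omega(u)} .
$$

Write the following function on $\{0,1\}^u$ as a multilinear polynomial:

$$
h(z)=Q\Big(\sum_i(1-z_i)\Big)\prod_{i=1}^u\frac{1+\lambda z_i}{1+\lambda}=\sum_Sh_S\prod_{i\in S}z_i .
$$

For each $S$, consider the fragment formed by all $u-1$ binary nodes of $t$ and the leaves in $S$. Give it the coordinate $h_S\lambda^{-(u-1+|S|)/2}$ in $\mathbf v_t$. These fragments contain the start symbol, so they can occur only at the root of $\mathbf y$. If the binary nodes do not match there, the score is zero. Otherwise the score is $h(z)$, where $z_i$ indicates that leaf $i$ matches. All $z_i$ equal one exactly when $\mathbf y=t$. This proves the approximation and evaluation claims.

The norm $\|h\|_\lambda^2=\sum_Sh_S^2\lambda^{-|S|}$ is multiplicative over disjoint sets of variables. Newton's formula gives

$$
Q\Big(\sum_i(1-z_i)\Big)=\sum_{|I|\le2\gamma u}q_{|I|}\prod_{i\in I}(1-z_i),
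$$

where $q_j$ is the $j$th forward difference of $Q$ at zero, so $|q_j|\le2^j$. In the term of $h$ indexed by $I$, a variable outside $I$ contributes the factor $(1+\lambda z_i)/(1+\lambda)$, of squared norm $1/(1+\lambda)$. A variable in $I$ contributes $(1-z_i)/(1+\lambda)$, of squared norm $1/(\lambda(1+\lambda))$. Consequently

$$
\|\mathbf v_t\|=\lambda^{-(u-1)/2}\|h\|_\lambda\le\zeta^{-u/2}\sum_{j\le2\gamma u}\binom uj\Big(\frac2{\sqrt\lambda}\Big)^j .
$$

Since $\zeta>1$, this is $e^{-\Omega(u)}$ for small $\gamma$. ∎

**Theorem 10** *Fix a grammar and $\lambda\in(\lambda^*,1]$. If all sentence lengths lie in $[l/2,l]$, training takes time polynomial in $n$, $l$, $C$ and $1/\epsilon$.*

**Proof** Let $K$ be a large constant. If $l\le K\ln(2nC/\epsilon)$, exhaustive search is polynomial. Assume otherwise.

Consider all examples sharing one ambiguous sentence. For any $F$, let $x\ge0$ be the gap between its two highest scoring parses. Let $p$ be the fraction of these examples for which the highest one is correct. Their average slack is at least

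$$
p\max\{0,1-x\}+(1-p)(1+x)\ge\min\{1,2(1-p)\}.
$$

Hence the least possible average slack is attained by the indicator of a parse that is correct for more than half of them, if there is one, and by $F=0$ otherwise.

Let $\mathbf w$ be the sum of $\mathbf v_t$ over these majority parses. By Proposition 9, its norm and its score errors are at most $ne^{-\gamma_0l/2}$. Thus

$$
J(\mathbf w)\le\min J+\tfrac12n^2e^{-\gamma_0l}+2Cne^{-\gamma_0l/2}\le\min J+\epsilon .
$$

∎

## 1.6 Conclusions

Under randomized ETH, we determined the worst case time exponent of training an SVM parser with the subtree kernel, for 0-1 cost, sentences of a common length and every rational decay parameter in $(0,1]$. For $\lambda\le1/4$, the kernel is easy to evaluate and the cutting plane algorithm needs polynomially many iterations, yet training requires stretched exponential time. With a pruned chart, that algorithm attains the best possible exponent. Between $1/4$ and $\lambda^*$, the exponent of exhaustive search cannot be improved.

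Our lower bound does not cover the normalized kernel or the $F_1$ cost. Above $\lambda^*$, samples that mix very short and very long sentences remain open.

## A Proof of Proposition 7

For a tree shape $T$ with $m$ slot nodes and a set $S$ of them, let $a_S$ be the total weight of the fragments containing the root whose set of slot nodes is exactly $S$. We add one to $a_\emptyset$ to account for choosing no fragment.

**Lemma 11** *For $\lambda<\lambda^*$ and $m=2^k$, there is a shape $T$ of size $O(m)$ and a number $p\ge m^{-O(1)}$ such that all subtrees have $c(t)=O(1)$ and, for every slot $i$,*

$$
a_{\{i\}}=p,\qquad\sum_{S\ni i}a_S=O(p),\qquad mp\le\sum_Sa_S=O(1). \tag{A.1}
$$

*If $\lambda\le1/4$, then $p=\rho^{k+o(k)}$.*

**Proof** Let $T_0$ be a slot node with its two leaves, so $c(T_0)=\lambda(1+\lambda)^2$. Form $T_{j+1}$ by joining two copies of $T_j$ under a new root and applying $b$ padding steps, where $b$ is a constant. Take $T=T_k$.

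Let $\theta$ be the map $x\mapsto\lambda(1+x)^2$ followed by $b$ applications of $x\mapsto\zeta(1+x)$. The fragments at the root of $T_j$ weigh $x'_j=\theta^j(c(T_0))$ in total. Those avoiding all slot nodes weigh $x_j=\theta^j(0)$. Following the path from the root to slot $i$ gives

$$
p=c(T_0)\prod_{j<k}\zeta^b\lambda(1+x_j),\qquad
\sum_{S\ni i}a_S=c(T_0)\prod_{j<k}\zeta^b\lambda(1+x'_j).
$$

In particular $p\ge m^{-O(1)}$. Also $\sum_Sa_S=1+x'_k$.

If $\lambda\le1/4$, take $b=0$. Then $x'_j=x_{j+2}\le1$, so the ratio of the two products telescopes and is at most $4$. The $x_j$ increase to $\rho/(1-\rho)$, so $\lambda(1+x_j)\to\rho$ and $p=\rho^{k+o(k)}$.

If $\lambda>1/4$, put $c^*=\zeta/(1-\zeta)$. Then $\theta(x)=c^*+\zeta^b(\lambda(1+x)^2-c^*)$. The interval $[0,c^*+2]$ contains both starting points. For a large constant $b$, the map $\theta$ sends it into itself with derivative in $[0,1/2]$. Hence $0\le x'_j-x_j\le2^{1-j}$, and the ratio of the products is again bounded. ∎

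**Choice of scale.** Put $\beta=1+c(U)$. We arrange that

$$
N^2\beta mp^2=\Theta(1). \tag{A.2}
$$

Note that $mp^2=O(1/m)$ by (A.1).

If $\lambda\le1/4$, let $U$ be a leaf and $N=\lceil1/(p\sqrt m)\rceil$. Then $l=O(Nm)=O(\sqrt m/p)=m^{1/\alpha+o(1)}$.

If $\lambda>1/4$, let $N=1$. On perfect trees, (1.2) now grows doubly exponentially with the height. Take the smallest perfect tree with $c\ge1/(mp^2)$, and apply padding steps for as long as this inequality is preserved. The resulting $U$ has size $O(\log m)$ and $c(U)=\Theta(1/(mp^2))$. Thus $l=O(m)$.

In both cases every subtree of every parse has $c(t)\le m^{O(1)}$, so $\|\Psi\|\le m^{O(1)}$.

**Decomposition of the features.** Split $\Psi$ into three orthogonal components according to whether the top rule of a fragment is inner, head or spine.

The inner component is a sum of terms that each depend on at most one part. It is the same for $\mathbf y(\sigma)$ and $\mathbf y'(\sigma)$, so it cancels in $\delta\Psi$. It also cancels in $\mathbf z$, because each part has the same distribution under $\mu$ and $\nu$.

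A spine fragment can depend on the assignment only if it contains a whole chain of $m$ nodes labeled $H$ or $H'$. For a given top node, these fragments weigh at most $4N\rho^m$ if $\lambda\le1/4$, and $O(\zeta^m\beta)$ otherwise. So the spine components of $\mathbb E\,\delta\Psi$ and $\mathbf z$ have norm $o(1)$.

Let $\Lambda(\sigma)$, $\Lambda'(\sigma)$ and $\Lambda_*(\sigma)$ be the head components of one unprimed spelled block, one primed spelled block and one masked block. The map $\Lambda'$ is an isometric copy of $\Lambda$ on coordinates that $\Lambda$ and $\Lambda_*$ do not use.

A head fragment containing a slot node also contains some $X_q$, which fixes its position in the block. For a nonempty set $S$ of slots, let $\kappa_S$ be the total weight of the head fragments whose slot set is $S$. Then

$$
\langle\Lambda(\sigma),\Lambda(\sigma')\rangle=\text{const}+\sum_{S\ne\emptyset}\kappa_S\,[\sigma_S=\sigma'_S]. \tag{A.3}
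$$

The same formula holds for two masked blocks. For one spelled and one masked block, no leaf labeled $V_a$ matches, so $\kappa_S$ is replaced by $\kappa'_S=\kappa_S(1+\lambda)^{-|S|}$.

Writing $S_q$ for the slots of $S$ in part $q$, we have

$$
\kappa_S=\Theta(\beta)\prod_{q=1}^Pa_{S_q}. \tag{A.4}
$$

For the lower bound, take the fragments with top node $X_1$ that contain all $X_q$. They weigh $\lambda^P\beta\prod_qa_{S_q}$. For the upper bound, there are $O(1)$ choices for the set of nodes $X_q$ used. The chain above them contributes a factor of at most $\sum_j\zeta^j$, the tree $U$ at most $\beta$, and part $q$ at most $a_{S_q}$.

By (A.1) and (A.4), a test $e$, viewed as a pair of slots, satisfies

$$
\kappa'_e=\Omega(\beta p^2),\qquad\sum_{S\supseteq e}\kappa_S=O(\beta p^2). \tag{A.5}
$$

**The vector $\mathbf g$.** Put $\mathbf h=(\mathbb E_\pi-\mathbb E_\nu)\Lambda(\sigma)$, define $\mathbf h'$ likewise from $\Lambda'$, and let $\mathbf g=\frac N2(\mathbf h-\mathbf h')$. This is the head component of $\mathbb E\,\delta\Psi$, which proves the first claim of (i).

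Let $r_e(\sigma)$ be the indicator that test $e$ passes, divided by its probability under $\nu$. Thus $0\le r_e\le|A|$. The tests in a group are disjoint and balanced, so

$$
\Pr_{\sigma'\sim\pi_j}[\sigma'_S=\sigma_S]=|A|^{-|S|}\prod_{e\in\text{group }j,\ e\subseteq S}r_e(\sigma).
$$

It follows that

$$
\omega(\sigma):=\langle\mathbf h,\Lambda_*(\sigma)\rangle=\frac1L\sum_{j=1}^L\sum_{S\ne\emptyset}\kappa'_S|A|^{-|S|}\Big(\prod_{e\in\text{group }j,\ e\subseteq S}r_e(\sigma)-1\Big). \tag{A.6}
$$

The same formula with $\kappa_S$ gives $\langle\mathbf h,\Lambda(\sigma)\rangle$. In that formula a term vanishes unless $S$ contains a test, and is at most $\kappa_S$ in absolute value. By (A.5) and (A.2), $|\langle\mathbf h,\Lambda(\sigma)\rangle|=O(\beta mp^2)=O(N^{-2})$. Averaging gives $\|\mathbf h\|^2=O(N^{-2})$. Since $\langle\mathbf g,\delta\Psi\rangle=\pm N^2\langle\mathbf h,\Lambda(\sigma)\rangle$, this completes (i).

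Each product in (A.6) has mean one under $\nu$, which gives (ii).

Let $\omega^*$ be the value of (A.6) with every $r_e$ set to its passing value, and put $G=N^2\omega^*/2$. An assignment passing all tests has $\omega(\sigma)=\omega^*$. With (ii), this gives $\langle\mathbf g,\mathbf z\rangle=G$ in (iii).

Every term of (A.6) is nondecreasing in the $r_e$. A failed test $e$ lowers the term with $S=e$ in its group by $\Omega(\kappa'_e)$. For an unsatisfiable system, Proposition 6(b) therefore gives $\omega(\sigma)\le\omega^*-\Omega(\beta mp^2)$ for all $\sigma$. A parse of the masked sentence with block assignments $\sigma^1,\dots,\sigma^N$ has $\langle\mathbf g,\Psi\rangle=\frac N2\sum_i\omega(\sigma^i)$. Now (A.2) gives (iv).

The $j$th summand of $\omega^*$ is obtained by evaluating the $j$th summand of (A.6) at any assignment passing group $j$. Thus $G$ and $\|\mathbf g\|^2$ are linear combinations of expectations of kernel values under $\nu$ and the $\pi_j$. The coefficients and kernel values are polynomially bounded and computable in polynomial time. Sampling gives (v).

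**The norm of $\mathbf z$.** It remains to bound the head component $N(\mathbb E_\mu-\mathbb E_\nu)\Lambda_*(\sigma)$. Expand the indicators in (A.3) in characters $\chi=(\chi_1,\dots,\chi_P)$ of the group $(A^m)^P$, and put

$$
\hat a(\chi_q)=\sum_{S\supseteq\operatorname{supp}\chi_q}a_S|A|^{-|S|}.
$$

By (A.4),

$$
\|(\mathbb E_\mu-\mathbb E_\nu)\Lambda_*\|^2\le O(\beta)\sum_{\chi\ne1}|\mathbb E_\mu\chi|^2\prod_q\hat a(\chi_q). \tag{A.7}
$$

By (A.1),

$$
\max_{\chi_q\ne1}\hat a(\chi_q)=O(p),\qquad\sum_{\chi_q\ne1}\hat a(\chi_q)=O(mp),\qquad\sum_{\chi_q}\hat a(\chi_q)=O(1).
$$

Each part is uniform under $\mu$, so a character that is nontrivial on only one part contributes nothing to (A.7). Fix two parts $q\ne q'$ and consider the characters that are nontrivial on both. The characters of part $q$ are orthonormal in $L^2(\mu)$. For any fixed choice of the other components, Bessel's inequality therefore gives $\sum_{\chi_q}|\mathbb E_\mu\chi|^2\le1$.

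Summing over $\chi_q$ thus costs a factor $O(p)$. Summing over $\chi_{q'}$ costs $O(mp)$, and the remaining parts cost $O(1)$. There are $O(1)$ pairs $q,q'$, so (A.7) is $O(\beta mp^2)$. By (A.2), $\|\mathbf z\|^2=O(1)$, which completes (iii). ∎
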